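# SHARP SEMILOCAL CONVERGENCE CRITERIA FOR INEXACT NEWTON METHODS WITH MINIMAL RESIDUAL OR GALERKIN STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\beta$ and $\gamma$ be the constants in Kantorovich's hypotheses, and let the domain contain a suitable ball about the initial point. Guo's semilocal theorem for inexact Newton methods bounds $\beta\gamma$ by a quantity that vanishes as the forcing terms approach one. We replace the uniform bound on the forcing terms by a weaker inequality between step and residual, with a parameter $K$. In any Banach space, if $\beta\gamma\le 1/(4+K)$, the undamped iteration converges to the solution exactly when it terminates or its relative residuals $\eta_n<1$ satisfy $\sum(1-\eta_n)=\infty$. The constant is best possible for every $K$. For minimal residual steps in Hilbert space the criterion becomes $\beta\gamma\le1/5$, whatever the forcing terms, and this is sharp for the Newton-GMRES method in $\mathbb R^4$. For gradient mappings in Hilbert space and Galerkin steps that do not stagnate, the sharp constant is $9/32$. We also characterize the strictly convex spaces in which minimal residual steps admit a criterion free of the forcing terms.

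*Mathematics subject classification:* 65H10, 65J15.

*Key words:* Banach space, Inexact Newton methods, Semilocal convergence, Forcing terms, GMRES, Conjugate gradients, Splitting methods.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Banach spaces, let $\mathcal D\subset\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously differentiable. We are concerned with the equation

$$F(x)=0. \tag{1.1}$$

For large problems the linear equation in each Newton step is solved only approximately, by an inner iteration. This gives the inexact Newton methods

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\qquad n=0,1,\cdots. \tag{1.2}$$

Their local theory goes back to Dembo, Eisenstat and Steihaug [4]. The semilocal theory does not presuppose a solution. It assumes that $F'(x_0)^{-1}$ exists and that $G=F'(x_0)^{-1}F$ satisfies

$$\|G(x_0)\|\le\beta,\qquad \|G'(x)-G'(y)\|\le\gamma\|x-y\|,\quad \forall x,y\in\mathcal D, \tag{1.3}$$

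with $\beta,\gamma>0$. We stop the iteration if $F(x_n)=0$, and otherwise put

$$e_n=\|G(x_n)\|,\qquad \eta_n=\frac{\|F'(x_0)^{-1}r_n\|}{e_n},\qquad \kappa_n=\frac{\|G'(x_n)s_n\|}{e_n}.$$

Thus $\eta_n$ is the smallest forcing term that the step satisfies, and $1-\eta_n\le\kappa_n\le1+\eta_n$. Our starting point is the following result of Guo.

**Theorem 1.1** (see [9], Th. 2.6). *Assume (1.3), $\eta_n\le\eta<1$ and*

$$\beta\gamma\le g_1(\eta)=\frac{\sqrt{(4\eta+5)^3}-(2\eta^2+14\eta+11)}{(1+\eta)(1-\eta)^2}.$$

*If $\mathcal D$ contains a certain closed ball about $x_0$, determined by $\beta,\gamma,\eta$, then $\{x_n\}$ converges to a solution of (1.1).*

Under the same residual control, Shen and Li [13] and Ferreira and Svaiter [8] obtained the respective bounds

$$g_2(\eta)=\frac{(1-\eta)^2}{(1+\eta)[2(1+\eta)-\eta(1-\eta)^2]},\qquad g_3(\eta)=\frac{(1-\eta)^2}{2(1+\eta)^2}.$$

Both equal Kantorovich's constant $1/2$ at $\eta=0$. Refinements by center-Lipschitz constants and restricted domains are given in [1, 2].

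The three bounds tend to zero as $\eta\to1$, and for arbitrary residuals this cannot be avoided. Indeed, for $F(x)=(1+a)x-x|x|/2$ on $\mathbb R$ with $0<a<2$, the sequence $x_n=(-1)^na$ has $\eta_n=\eta=(2-a)/(2+a)$, while $\beta\gamma=4(1-\eta)/(1+\eta)^2$.

The usual inner solvers, however, do not produce arbitrary residuals. In this paper we replace the hypothesis $\eta_n\le\eta<1$ by

$$\eta_n<1,\qquad \kappa_n^2\le 2K(1-\eta_n),\qquad n=0,1,\cdots, \tag{1.4}$$

where $K>0$ is fixed. Guo's hypothesis implies (1.4) with $K=(1+\eta)^2/(2(1-\eta))$. In a Hilbert space, every nonzero minimal residual step satisfies (1.4) with $K=1$, however inaccurate it is.

Our results, each requiring that $\mathcal D$ contain a specified ball, are as follows.

* Under (1.3), (1.4) and $\beta\gamma\le1/(4+K)$, a nonterminating iteration converges to the solution if and only if $\sum(1-\eta_n)=\infty$. For every $K$, cycles occur with $\beta\gamma$ arbitrarily close to this bound (Theorems 2.4 and 2.5).
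* For gradient mappings in Hilbert space and Galerkin steps with $\sum\kappa_n^2=\infty$, the sharp criterion is $\beta\gamma\le9/32$ (Theorems 2.7 and 2.8).
* For arbitrary residuals we obtain a bound that exceeds $g_1,g_2,g_3$ for every $\eta\in(0,1)$ (Corollary 3.1).
* For minimal residual steps we obtain the criterion $\beta\gamma\le1/5$ in Hilbert space, sharp for Newton-GMRES. We also determine which strictly convex spaces admit a criterion free of $\eta$ (Corollary 3.2, Theorems 3.3 and 3.4).

The constants $1/5$ and $9/32$ are optimal among criteria that hold at all inner accuracies. We do not determine the best constant for a fixed $\eta$.

Several ingredients are known. Orthogonality of the linear residual was used for damped methods by Kaporin and Axelsson [10]. It also underlies Deuflhard's analysis of Newton-GMRES [6, Ch. 2], which is the closest to ours. That analysis is of Mysovskikh type: it uses a Lipschitz condition scaled by $F'(x)$ at every point, and assumes that a level set lies in the domain. Here we assume only (1.3), and locate the level set by a lower bound for $\|G\|$ that appears in [8, Cor. 3.5]. The series $\sum(1-\eta_n)$ comes from the global theory of Eisenstat and Walker [7]. Truncated Newton-CG methods are due to Dembo and Steihaug [5], and the cubic Taylor bound in Section 2.2 is the basic tool of [11].

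## 2. Semilocal Convergence Theorems

Throughout this section (1.3) is assumed, and $\overline B(x,r)$ is the closed ball with center $x$ and radius $r$. Let $\gamma_0\in(0,\gamma]$ satisfy $\|G'(x)-I\|\le\gamma_0\|x-x_0\|$ on $\mathcal D$. The choice $\gamma_0=\gamma$ is always allowed. Integration gives

$$\|G(x)-G(x_0)-(x-x_0)\|\le\frac{\gamma_0}{2}\|x-x_0\|^2,\qquad x\in\mathcal D. \tag{2.1}$$

Two elementary lemmas serve for both theorems.

**Lemma 2.1.** *Let $\overline B(x_0,r)\subset\mathcal D$, $\gamma_0r<1$ and $\beta+\gamma_0r^2/2\le r$. Then $F$ has exactly one zero $x^*$ in this ball. At every point $x$ of the ball, $G'(x)$ is invertible and*

$$\|G'(x)^{-1}\|\le\frac1{1-\gamma_0\|x-x_0\|},\qquad \|x-x^*\|\le\frac{\|G(x)\|}{1-\gamma_0r}.$$

*Proof.* The first estimate follows from the Neumann series. By (2.1), $U(x)=x-G(x)$ maps the ball into itself. It is a contraction there with constant $\gamma_0r$, so it has a unique fixed point $x^*$. The second estimate follows from $G(x)=(x-x^*)-(U(x)-U(x^*))$. $\square$

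**Lemma 2.2.** *Let $\overline B(x_0,r)\subset\mathcal D$ and $r'>r$. Let $\Phi:\mathcal D\to\mathbb R$ be positive wherever $r<\|x-x_0\|<r'$. If a segment starts in $\overline B(x_0,r)$, and $\Phi\le0$ at all its points that belong to $\mathcal D$, then the segment lies in $\overline B(x_0,r)$.*

*Proof.* Otherwise, consider a point of the segment slightly beyond its last point in the ball. It belongs to the open set $\mathcal D$ and satisfies $r<\|x-x_0\|<r'$, a contradiction. $\square$

### 2.1. Type I: Descent of the Residual

Suppose that

$$\beta(4\gamma_0+K\gamma)\le1,\qquad \overline B(x_0,\rho)\subset\mathcal D,\quad\text{where }\ \rho=\frac{1-\sqrt{1-4\beta\gamma_0}}{\gamma_0}. \tag{2.2}$$

Then $\gamma_0\rho<1$ and $\rho-\gamma_0\rho^2/2=2\beta$, so Lemma 2.1 applies with $r=\rho$. Under (1.4) the length of the path $x_0,x_1,\cdots$ is not a convenient quantity to majorize. We show instead that the iterates cannot leave the set

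$$S=\{x\in\overline B(x_0,\rho):\ \|G(x)\|\le\beta\}.$$

**Lemma 2.3.** *Assume (2.2). Let $x_n\in S$, let $s_n$ satisfy (1.4), and put*

$$q_n=\frac{K\gamma e_n}{(1-\gamma_0\|x_n-x_0\|)^2}.$$

*Then $q_n\le e_n/\beta\le1$, $x_{n+1}\in S$, and*

$$|e_{n+1}-\eta_ne_n|\le q_n(1-\eta_n)e_n. \tag{2.3}$$

*Proof.* The denominator of $q_n$ is at least $1-4\beta\gamma_0\ge K\beta\gamma$. This gives the first assertion. By Lemma 2.1 and (1.4),

$$\frac\gamma2\|s_n\|^2\le\frac{\gamma\kappa_n^2e_n^2}{2(1-\gamma_0\|x_n-x_0\|)^2}\le q_n(1-\eta_n)e_n.$$

Hence, whenever $0\le t\le1$ and $x_n+ts_n\in\mathcal D$, Taylor's formula yields

$$\|G(x_n+ts_n)-(1-t)G(x_n)-tF'(x_0)^{-1}r_n\|\le t^2q_n(1-\eta_n)e_n. \tag{2.4}$$

In particular,

$$\|G(x_n+ts_n)\|\le[1-t(1-\eta_n)(1-tq_n)]\,e_n\le\beta.$$

On the other hand, if $x\in\mathcal D$ and $d=\|x-x_0\|\in(\rho,1/\gamma_0)$, then (2.1) gives

$$\|G(x)\|\ge d-\frac{\gamma_0}2d^2-\beta>\rho-\frac{\gamma_0}2\rho^2-\beta=\beta.$$

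Lemma 2.2 with $\Phi=\|G\|-\beta$ shows that $x_{n+1}\in S$. Taking $t=1$ in (2.4) gives (2.3). $\square$

We can now prove the main theorem.

**Theorem 2.4.** *Assume (1.3) and (2.2), and let the steps in (1.2) satisfy (1.4). Then all iterates lie in $\overline B(x_0,\rho)$, each $F'(x_n)$ is invertible, and (1.1) has a unique solution $x^*$ in that ball. With $\sigma=\eta_0+(1-\eta_0)K\beta\gamma<1$, we have*

$$\|x_n-x^*\|\le\frac{e_n}{\sqrt{1-4\beta\gamma_0}},\qquad e_n\le\beta\prod_{k=0}^{n-1}\big[1-(1-\sigma)(1-\eta_k)\big]. \tag{2.5}$$

*If the iteration does not terminate, then*

$$x_n\to x^*\quad\text{if and only if}\quad\sum_{n=0}^\infty(1-\eta_n)=\infty.$$

*If, moreover, $\eta_n\le\eta$ with $0<\eta<1$, then $\|x_n-x^*\|=O(\eta^n)$.*

*Proof.* Since $x_0\in S$, Lemma 2.3 shows by induction that $x_n\in S$ and that $\{e_n\}$ is nonincreasing. Lemma 2.1 gives the invertibility, the solution $x^*$ and the first part of (2.5).

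We have $q_0\le K\beta\gamma\le\sigma<1$, so $e_1\le\sigma\beta$ by (2.3). Thus $q_n\le e_n/\beta\le\sigma$ for $n\ge1$ as well. Now (2.3) gives the second part of (2.5). The product there tends to zero if the series diverges.

Conversely, (2.3) gives $e_{n+1}\ge[1-2(1-\eta_n)]e_n$. If the series converges, these factors are positive from some index on, and their product from that index is positive. As no $e_n$ vanishes, $e_n$ does not tend to zero.

Finally, if $\eta_n\le\eta$, then $\sum e_n<\infty$ by (2.5), and $e_{n+1}\le\eta\,[1+e_n/(\beta\eta)]\,e_n$ by (2.3). Hence $e_n/\eta^n$ is bounded. $\square$

For $\gamma_0=\gamma$ the criterion reads $\beta\gamma\le1/(4+K)$. It cannot be relaxed, even for quadratic mappings of the Euclidean plane.

**Theorem 2.5.** *Let $K>0$ and $1/(4+K)<h<1/4$. On $\mathbb C=\mathbb R^2$ consider*

$$P(z)=\tfrac12(z^2-a),\qquad a=1-2h,\qquad z_0=1,$$

*for which (1.3) holds with $\beta=h$ and $\gamma=1$. There is an inexact Newton sequence $\{z_n\}$ for $P$ which ends in a cycle of length two and satisfies*

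$$\sup_n\eta_n<1,\qquad \kappa_n^2=K(1-\eta_n^2)\le2K(1-\eta_n).$$

*Proof.* Put $\mu=(1+K)/(2K)$. At a point with $zP(z)\ne0$, call the step $s=-\lambda P(z)/z$ *admissible* if $\lambda\in\mathbb C\setminus\{0\}$ and $\operatorname{Re}(1/\lambda)=\mu$. Such a step has $\kappa=|\lambda|$ and $\eta=|1-\lambda|$, so

$$1-\eta^2=2\operatorname{Re}\lambda-|\lambda|^2=(2\mu-1)|\lambda|^2=\kappa^2/K>0.$$

It suffices to reach a cycle of two admissible steps by finitely many admissible steps.

We first find the cycles. Define $b>0$ by $b^2=a/(4\mu-1)=aK/(K+2)$. Let $|z|=b$ and $y=\operatorname{Im}z\ne0$. The step $s=-2iy$ from $z$ to $\bar z$ has

$$\operatorname{Re}\frac1\lambda=\operatorname{Re}\frac{z-a/z}{4iy}=\frac14\Big(1+\frac a{b^2}\Big)=\mu.$$

It is therefore admissible, and so is the step from $\bar z$ back to $z$.

It remains to reach a nonreal point of the circle $|z|=b$. The assumption $h>1/(4+K)$ is equivalent to

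$$a-2h<b^2. \tag{2.6}$$

For $\tau>0$ take the admissible value $\lambda=\tau/(\mu\tau+i)=-i\tau+O(\tau^2)$. Where $|P(z)|\le1/4$ we have $|z|^2\ge1/2-2h>0$. Uniformly on that set,

$$P(z+s)=P(z)\Big(1-\lambda+\frac{\lambda^2P(z)}{2z^2}\Big)=P(z)\,e^{i\tau}\big(1+O(\tau^2)\big). \tag{2.7}$$

Since $P(z_0)=h<1/4$, induction shows that for small $\tau$ these steps give $P(z_n)=he^{in\tau}(1+O(\tau))$, uniformly for $n\tau\le\pi$. For $n=\lfloor\pi/\tau\rfloor$ we obtain $|z_n|^2=a-2h+O(\tau)<b^2$, by (2.6).

As $|z_0|>b$, there is a first index $m\ge1$ with $|z_m|\le b$. The step depends continuously on its parameter and vanishes with it. So we may replace $\tau$ by some $\tau'\in(0,\tau]$ in the step from $z_{m-1}$ to get $|z_m|=b$. By (2.7), still $|P(z_m)|=h+O(\tau)$, whereas $|P(\pm b)|=(a-b^2)/2<h$. Hence $z_m$ is not real when $\tau$ is small. $\square$

### 2.2. Type II: Descent of a Potential

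Now let $\mathcal X$ be a Hilbert space, and let $G'(x)$ be self-adjoint for all $x\in\mathcal D$. In place of (1.4) we assume

$$s_n\ne0,\qquad \langle F'(x_0)^{-1}r_n,\,s_n\rangle\le0. \tag{2.8}$$

Equality holds for a *Galerkin step*, that is, when $s_n$ lies in a subspace to which $F'(x_0)^{-1}r_n$ is orthogonal. We do not require $\eta_n<1$. The criterion is

$$\beta\gamma\le\frac9{32},\qquad \overline B\Big(x_0,\frac{8\beta}3\Big)\subset\mathcal D. \tag{2.9}$$

For the proofs we enlarge $\gamma$ until $\beta\gamma=9/32$, and replace $G$ by $\gamma G(x_0+\cdot/\gamma)$. We may thus assume that $x_0=0$, $\gamma_0=\gamma=1$, $\beta=9/32$, and that the ball has radius $3/4$. Lemma 2.1 applies to this ball, and on it the spectrum of $G'(x)$ lies in $[1/4,7/4]$.

Since $\mathcal D$ is convex, $G$ is the gradient of a function $f$ with $f(0)=0$. For $x,x+s\in\mathcal D$ we have

$$\Big|f(x+s)-f(x)-\langle G(x),s\rangle-\frac12\langle G'(x)s,s\rangle\Big|\le\frac16\|s\|^3. \tag{2.10}$$

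Let $S'=\{x\in\overline B(0,3/4): f(x)\le0\}$.

**Lemma 2.6.** *In this normalization, let $x\in S'$, $s\neq0$ and $\langle G(x)+G'(x)s,s\rangle\le0$. Then $x+s\in S'$ and*

$$\|s\|\le\frac34+f(x),\qquad f(x+s)\le f(x)-\frac16\|s\|^2\Big(\frac34-\|s\|\Big).$$

*Proof.* By (2.10) at the origin, $f(y)\ge\varphi(\|y\|)$ on $\mathcal D$, where

$$\varphi(d)=-\frac9{32}d+\frac{d^2}2-\frac{d^3}6=\frac d6\Big(d-\frac34\Big)\Big(\frac94-d\Big).$$

In particular $f(y)>0$ if $3/4<\|y\|<9/4$. The function

$$\psi(t)=\varphi\Big(\frac34-t\Big)=-\frac3{16}t+\frac{t^2}8+\frac{t^3}6$$

attains its minimum over $[0,3/4]$ at $t_*=(\sqrt7-1)/4<1/2$. Hence

$$f\ge\psi(t_*)>-\frac14\quad\text{on }\overline B(0,3/4). \tag{2.11}$$

Write $s=lu$ with $l=\|s\|$, and let $\alpha=\langle G'(x)u,u\rangle\ge1/4$. The hypothesis says that $\langle G(x),u\rangle\le-\alpha l$. For $0\le t\le l$ with $x+tu\in\mathcal D$, (2.10) gives

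$$f(x+tu)-f(x)\le-\alpha t\Big(l-\frac t2\Big)+\frac{t^3}6\le\psi(t)-\frac t4\Big(l-\frac34\Big)\le-\frac{t^2}6\Big(\frac34-t\Big). \tag{2.12}$$

The second inequality uses $\alpha\ge1/4$, and the third uses $l\ge t$. By Lemma 2.2 with $\Phi=f$, we have $x+tu\in S'$ for $0\le t\le\min\{l,3/4\}$.

If $l\le t_*$, then $l<1/2<3/4+f(x)$ by (2.11). If $l>t_*$, then (2.11) and (2.12) at $t=t_*$ give

$$\psi(t_*)\le f(x)+\psi(t_*)-\frac{t_*}4\Big(l-\frac34\Big),$$

so $l\le3/4+4f(x)/t_*\le3/4+f(x)$. In both cases $l\le3/4$, and taking $t=l$ proves the remaining assertions. $\square$

**Theorem 2.7.** *Let $\mathcal X$ be a Hilbert space and let $G'$ be self-adjoint on $\mathcal D$. Assume (1.3), (2.8) and (2.9). Then all iterates lie in $\overline B(x_0,8\beta/3)$, each $F'(x_n)$ is invertible, and (1.1) has a unique solution $x^*$ in that ball. There are constants $C,\nu>0$, depending only on $G$, $\beta$, $x_0$ and $x_1$, such that*

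$$\|x_n-x^*\|\le C\exp\Big(-\nu\sum_{k=1}^{n-1}\kappa_k^2\Big),\qquad n\ge1.$$

*In particular, $x_n\to x^*$ if $\sum\kappa_n^2=\infty$, and the convergence is R-linear if $\sup\eta_n<1$.*

*Proof.* We use the above normalization. Lemma 2.6 gives $x_n\in S'$, and Lemma 2.1 gives the invertibility and $x^*$.

Since $G'(0)=I$, (2.8) implies $0<\|s_0\|\le9/32$. Hence $\varepsilon=-f(x_1)>0$ by Lemma 2.6. The same lemma shows that $3/4-\|s_n\|\ge-f(x_n)\ge\varepsilon$ for $n\ge1$.

Let $\Delta_n=f(x_n)-f(x^*)$. The spectral bounds for $G'$ on the ball give

$$\frac18\|x_n-x^*\|^2\le\Delta_n\le2e_n^2,\qquad \|s_n\|\ge\frac12\kappa_ne_n.$$

Therefore, for $n\ge1$,

$$\Delta_{n+1}\le\Delta_n-\frac\varepsilon6\|s_n\|^2\le\Big(1-\frac{\varepsilon\kappa_n^2}{48}\Big)\Delta_n.$$

This proves the estimate. The last assertion follows from $\kappa_n\ge1-\eta_n$. $\square$

The next theorem shows that $9/32$ cannot be increased in Theorem 2.7. As in that theorem, no bound on $\eta_n$ is imposed.

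**Theorem 2.8.** *Let $9/32<h<1/3$. On the Euclidean plane let $F=\nabla f$, where*

$$f(\xi,\zeta)=\varphi_h(\xi)+\frac{\zeta^2}2,\qquad \varphi_h(\xi)=-h\xi+\frac{\xi^2}2-\frac{\xi^3}6,$$

*and let $x_0=0$, so that (1.3) holds with $\beta=h$ and $\gamma=1$. There is a nonconstant periodic inexact Newton sequence of Galerkin steps, with every $F'(x_n)$ positive definite and $\inf\kappa_n>0$.*

*Proof.* We have $F'(\xi,\zeta)=\operatorname{diag}(1-\xi,1)$. For $x=(\xi,\zeta)$, direct calculation gives

$$\langle F(x)-F'(x)x,\,x\rangle=\xi\Big(\frac{\xi^2}2-h\Big).$$

So from any point of the line $\xi=\xi_1:=\sqrt{2h}$, the step to the origin is a Galerkin step. We show that this line can be reached from the origin.

The function $\varphi_h(\xi)/\xi$ increases on $(0,1]$ from $-h$ to $1/3-h>0$, and has one simple zero $\xi_2<1$ there. Since $3/4<\xi_1<1$, we have $\varphi_h(\xi_1)=\xi_1^2(1/2-2\xi_1/3)<0$. Hence $\xi_1<\xi_2$.

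The set $\Gamma=\{f=0,\ 0\le\xi\le\xi_2\}$ is a smooth closed curve through $0$ and $(\xi_2,0)$. Near $\Gamma$, $F\ne0$ and $F'$ is positive definite. Let $J$ be the rotation through $\pi/2$. For $x$ near $\Gamma$ and $\tau>0$, put

$$v=JF(x)-\tau F(x),\qquad s(x,\tau)=\frac{\tau\|F(x)\|^2}{\langle F'(x)v,v\rangle}\,v.$$

Then $\langle F(x)+F'(x)s,v\rangle=0$, so $s$ is a nonzero Galerkin step. Moreover, $s(x,\tau)=\tau V(x)+O(\tau^2)$ uniformly near $\Gamma$, where the smooth field $V$ is a positive multiple of $JF$.

The solution of $\dot x=V(x)$, $x(0)=0$, runs along $\Gamma$ and reaches $(\xi_2,0)$ in finite time. The iteration $x\mapsto x+s(x,\tau)$ is Euler's method with an $O(\tau^2)$ perturbation per step. It therefore follows this solution with error $O(\tau)$ over that time, and for small $\tau$ it crosses the line $\xi=\xi_1$.

In the first step that meets or crosses the line, decrease the parameter if necessary so as to land on it. Then step to the origin, and repeat. Only finitely many distinct steps occur, so $\inf\kappa_n>0$. $\square$

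## 3. Applications

We apply Theorem 2.4 to arbitrary residuals and to minimal residual solvers. We then apply Theorem 2.7 to conjugate gradient and splitting solvers.

### 3.1. Consequences of the Type-I Theorem

In this subsection $\gamma_0=\gamma$, so $\rho=(1-\sqrt{1-4\beta\gamma})/\gamma$. We first return to the residual control of Theorem 1.1. Part (ii) below is a supplement for small $\eta$, obtained by the classical majorization of the path length.

**Corollary 3.1.** *Assume (1.3) and $\eta_n\le\eta<1$. Then $\{x_n\}$ converges to, or terminates at, a solution of (1.1) in each of the following cases:*

(i) $\ \beta\gamma\le g_4(\eta)=\dfrac{2(1-\eta)}{(3-\eta)^2}$ *and* $\overline B(x_0,\rho)\subset\mathcal D$;

(ii) $\ \beta\gamma\le g_5(\eta)=\dfrac{5+\eta-\sqrt{\eta^2+26\eta+9}}{4(1+\eta)}$ *and* $\overline B(x_0,1/\gamma)\subset\mathcal D$.

*For $0<\eta<1$ we have $g_4>g_1$ and $g_5>\max\{g_2,g_3\}$.*

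*Proof.* (i) Since $\kappa_n\le1+\eta$, (1.4) holds with $K=(1+\eta)^2/(2(1-\eta))$. For this value $1/(4+K)=g_4(\eta)$, and Theorem 2.4 applies.

(ii) Put $u=(1+\eta)\beta\gamma$ and $Q(u)=(1-u)^2-\eta-(1+\eta)u/2$. The polynomial $Q$ decreases on $[0,1]$, and its zero in $(0,1)$ is $(1+\eta)g_5(\eta)$. So $u<1$ and $Q(u)\ge0$. We claim that

$$\gamma\|x_n-x_0\|\le1-(1-u)^n,\qquad e_n\le\beta(1-u)^{2n}.$$

This holds for $n=0$. If it holds for $n$, then $\|G'(x_n)^{-1}\|\le(1-u)^{-n}$, so $\gamma\|s_n\|\le u(1-u)^n$. This gives the first inequality for $n+1$. The second follows from

$$e_{n+1}\le\eta e_n+\frac\gamma2\|s_n\|^2\le\beta(1-u)^{2n}\Big[\eta+\frac{(1+\eta)u}2\Big]\le\beta(1-u)^{2n+2}.$$

Thus $\{x_n\}$ is a Cauchy sequence in $\overline B(x_0,1/\gamma)$, and $e_n\to0$.

For the comparison, the identity $(4\eta+5)^3-(2\eta^2+14\eta+11)^2=4(1-\eta)^3(1+\eta)$ gives

$$\frac{g_4(\eta)}{g_1(\eta)}=\frac{\sqrt{(4\eta+5)^3}+2\eta^2+14\eta+11}{2(3-\eta)^2}.$$

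This ratio increases from $(5\sqrt5+11)/18>1$ to $27/4$. Next, with $t=1-\eta\in(0,1)$ we have $Q(t^2/2)=t(1-t)(4-2t-t^2)/4>0$. Hence $g_5>(1-\eta)^2/(2(1+\eta))\ge\max\{g_2,g_3\}$. $\square$

Call $s_n$ a *minimal residual step* if $s_n\ne0$, $\eta_n<1$, and $t=1$ minimizes $\|G(x_n)+tG'(x_n)s_n\|$ over $t\in\mathbb R$. Any solver that reduces the linear residual by minimizing it over a subspace produces such steps. Any step with $\eta_n<1$ becomes one after multiplication by a suitable scalar.

Let $c(\mathcal X)\in[0,1]$ be the largest constant $c$ such that

$$\|x+v\|^2\ge\|x\|^2+c\|v\|^2\quad\text{whenever }\ \|x+tv\|\ge\|x\|\ \text{ for all }t\in\mathbb R. \tag{3.1}$$

**Corollary 3.2.** *Assume (1.3), and let (3.1) hold with some $c>0$. If*

$$\beta\gamma\le\frac c{1+4c},\qquad \overline B(x_0,\rho)\subset\mathcal D,$$

*then the conclusions of Theorem 2.4 hold, with $K=1/c$, for every sequence of minimal residual steps. The bound can be taken as $1/5$ in a Hilbert space, and as $(p-1)/(4p-3)$ in $L^p$ for $1<p\le2$.*

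*Proof.* Apply (3.1) with $x=F'(x_0)^{-1}r_n$ and $v=-G'(x_n)s_n$. As $x+v=G(x_n)$, we get $c\kappa_n^2\le1-\eta_n^2\le2(1-\eta_n)$. This is (1.4) with $K=1/c$.

In a Hilbert space $c=1$. In $L^p$ with $1<p\le2$ we use the inequality

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$$

(see [3]). It shows that $t\mapsto\|x+tv\|^2-(p-1)t^2\|v\|^2$ is convex. For $x,v$ as in (3.1), the right derivative of this function at $0$ is nonnegative. Comparing $t=1$ with $t=0$ gives (3.1) with $c=p-1$. $\square$

The following table lists rounded values of the admissible bounds on $\beta\gamma$.

| $\eta$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\max\{g_1,g_2,g_3\}$, from [8, 9, 13] | 0.347 | 0.058 | 0.0079 | 0.00075 |
| arbitrary residuals (Corollary 3.1) | 0.385 | 0.160 | 0.0454 | 0.00495 |
| minimal residual steps in Hilbert space (Corollaries 3.1, 3.2) | 0.385 | 0.2 | 0.2 | 0.2 |

Among strictly convex spaces, the condition $c(\mathcal X)>0$ is also necessary for a criterion free of the forcing terms.

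**Theorem 3.3.** *Let $\mathcal X$ be strictly convex with $c(\mathcal X)=0$. Then there are mappings $F:\mathcal X\to\mathcal X$, satisfying (1.3) with $\beta\gamma$ arbitrarily small, for which two minimal residual steps lead from $x_0$ back to $x_0$.*

*Proof.* Let $0<\delta\le1/8$. There are $x,v$ with $\|x+tv\|\ge\|x\|$ for all $t$ and $\|x+v\|^2<\|x\|^2+\delta\|v\|^2$. These conditions force $x$ and $v$ to be linearly independent, and we normalize $\|x\|=1$. Since $\|v\|\le2\|x+v\|$, we have $\|x+v\|^2<2$.

Put $y=x+v/2$, and let $\phi$ be a functional with $\|\phi\|=1$ and $\phi(y)=\|y\|$. Then $\|y\|<2$, and strict convexity gives $\|y\|>1$ and $|\phi(x)|<1$. Consequently,

$$0<\|y\|-\phi(x)=\frac{\phi(v)}2=\phi(x+v)-\|y\|\le\|x+v\|-1\le\frac\delta2\|v\|^2.$$

Let $w=\phi(v)y/(2\|y\|)$, and choose a functional $\ell$ with $\ell(-v/2)=1$ and $\|\ell\|=2/\|v\|$. Let $\chi(t)=t^3-t^2$ on $[0,1]$, extended affinely to a $C^1$ function on $\mathbb R$. Its derivative has Lipschitz constant $4$. Define

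$$F(z)=y+z+\chi(\ell(z))\,w,\qquad x_0=0.$$

Then $F'(0)=I$ and $4\|\ell\|^2\|w\|\le8\delta$. So (1.3) holds with $\beta=2$ and $\gamma=8\delta$.

The step $s_0=-v/2$ has residual $x$. It is a minimal residual step with $\eta_0=1/\|y\|<1$, and $F(x_1)=x$.

For $s_1=v/2$ we have $F'(x_1)s_1=v/2-w$, on which $\phi$ vanishes, and $r_1=y-w=\phi(x)y/\|y\|$. Hence

$$\|x+tF'(x_1)s_1\|\ge|\phi(x)|=\|r_1\|\quad\text{for all }t.$$

So $s_1$ is a minimal residual step with $\eta_1=|\phi(x)|<1$, and $x_2=x_0$. $\square$

Theorem 3.3 applies to every space $L^p$ with $2<p<\infty$ and dimension at least two. Indeed, unit vectors $x,v$ with disjoint supports satisfy $\|x+tv\|^2=1+O(|t|^p)$.

Finally, let $\mathcal X=\mathcal Y=\mathbb R^N$, and give $\mathcal X$ the Hilbert norm

$$\|x\|=\|F'(x_0)x\|_2. \tag{3.2}$$

Then $\eta_n=\|r_n\|_2/\|F(x_n)\|_2$ is the quantity tested in practice. Unrestarted GMRES with zero initial guess minimizes $\|r_n\|_2$ over a Krylov subspace (see [12]). By Corollary 3.2, if $\beta\gamma\le1/5$ and $\overline B(x_0,\rho)\subset\mathcal D$, then Newton-GMRES converges with full steps for every tolerance $\eta<1$. The Krylov structure does not permit a larger constant.

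**Theorem 3.4.** *For every $h'>1/5$ there are a polynomial mapping $F$ of $\mathbb R^4$, a point $x_0$ and an open ball $\mathcal D$ with the following properties in the norm (3.2).*

(i) *Condition (1.3) holds with $\beta\gamma<h'$, and $\overline B(x_0,1/\gamma)\subset\mathcal D$.*

(ii) *Newton-GMRES, with zero initial guess and two inner iterations per step, stays in $\mathcal D$, has $\sup\eta_n<1$, and does not converge.*

*Proof.* Take $P$ and $\{z_n\}$ from Theorem 2.5, with $K=1$ and $1/5<h<\min\{h',1/4\}$. By closing the orbit at its first repeated point, we may assume that each point is always followed by the same step. The orbit is still finite and does not converge.

Put $P_n=P(z_n)$ and $d_n=z_{n+1}-z_n$. Since $\kappa_n^2+\eta_n^2=1$, the residual $P_n+P'(z_n)d_n$ is orthogonal to $P'(z_n)d_n$.

Choose orthonormal coordinates in $\mathbb R^2$ in which the finitely many nonzero vectors $P_n,d_n$ have nonzero first components. Let $p$ be a real polynomial on $\mathbb R^2$ with

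$$p(z_n)=d_n^{(2)}/d_n^{(1)}-P_n^{(2)}/P_n^{(1)}.$$

For $\varepsilon>0$ put

$$L(t)=\begin{pmatrix}1&0\\ t&1\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix}.$$

Then $L(p(z_n))P_n$ is a nonzero multiple of $d_n$, and $TL(t)T^{-1}=L(\varepsilon t)$. For $u,v\in\mathbb R^2$ define

$$F(u,v)=\big(P(T^{-1}v),\ TL(p(T^{-1}v))\,u\big),\qquad x_0=(0,Tz_0).$$

Suppose that $x_n=(0,Tz_n)$. Then

$$F(x_n)=(P_n,0),\qquad F'(x_n)(u,v)=\big(P'(z_n)T^{-1}v,\ TL(p(z_n))u\big).$$

The second Krylov subspace thus consists of the vectors $(\alpha P_n,\alpha'Td_n)$. The corresponding residual is

$$\big(P_n+\alpha'P'(z_n)d_n,\ \alpha\,TL(p(z_n))P_n\big).$$

Its Euclidean norm is least exactly for $\alpha=0$ and $\alpha'=1$. Hence $x_{n+1}=(0,Tz_{n+1})$, and $\eta_n$ is the same as for the planar orbit.

It remains to verify (i). The change of variables $(z,w)=F'(x_0)(u,v)$ is an isometry from the norm (3.2) to the Euclidean norm. It sends $x_n$ to $(z_n,0)$, and transforms $G$ into

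$$(z,w)\mapsto\Big(P(z),\ w^{(1)},\ w^{(2)}+\varepsilon\,[p(z)-p(z_0)]\,w^{(1)}\Big).$$

Let $\mathcal D$ be an open ball about $x_0$ that contains the orbit, with radius larger than $1$ and independent of $\varepsilon$. On $\mathcal D$, (1.3) holds with $\beta=h$ and $\gamma=1+C\varepsilon$, where $C\ge0$ is independent of $\varepsilon$. It suffices to take $\varepsilon$ small. $\square$

### 3.2. Consequences of the Type-II Theorem

Let $\mathcal X=\mathcal Y=\mathbb R^N$. Suppose that $F'(x)$ is symmetric on $\mathcal D$ and that $F'(x_0)$ is positive definite, and use the inner product $\langle u,v\rangle=u^TF'(x_0)v$. Then $G'(x)$ is self-adjoint, and the inequality in (2.8) reads $r_n^Ts_n\le0$.

Write $A_n=F'(x_n)$. Let $B_n$ be symmetric matrices such that, for some fixed $M\ge1$,

$$A_n\preceq B_n\preceq MA_n \tag{3.3}$$

in the order of quadratic forms. We consider two inner solvers, each started from zero and run for $m_n$ iterations. One is the conjugate gradient method preconditioned by $B_n$. The other is the splitting method, which gives

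$$s_n=-(I+H_n+\cdots+H_n^{m_n-1})B_n^{-1}F(x_n),\qquad H_n=I-B_n^{-1}A_n.$$

For general splittings, [9, Cor. 3.2] requires a lower bound on $m_n$. In the present setting one inner iteration is enough.

**Corollary 3.5.** *In the setting above, assume (1.3), (2.9) and (3.3). For either inner solver, any $M$ and any numbers $m_n\ge1$, the iterates converge R-linearly to $x^*$ or terminate at it. For conjugate gradients, with $B_n$ allowed to depend on $n$, the constant $9/32$ cannot be increased.*

*Proof.* Suppose that $x_n\in\overline B(x_0,8\beta/3)$, so that $A_n$ is positive definite. Put $w=A_n^{-1}F(x_n)$ and $|u|^2=u^TA_nu$. By (3.3), $H_n$ is self-adjoint for the inner product of $|\cdot|$, with spectrum in $[0,1-1/M]$.

For the splitting method $s_n=-(I-H_n^{m_n})w$. Therefore

$$r_n^Ts_n=-(H_n^{m_n}w)^TA_n(I-H_n^{m_n})w\le0,\qquad |s_n+w|\le(1-1/M)|w|.$$

For conjugate gradients, $s_n$ is the $|\cdot|$-orthogonal projection of $-w$ onto a subspace containing $B_n^{-1}F(x_n)=(I-H_n)w$ (see [12]). Therefore $r_n^Ts_n=0$ and $|s_n+w|\le|H_nw|\le(1-1/M)|w|$.

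In both cases $|s_n|\ge|w|/M$, and (2.8) holds. By Lemma 2.6 and induction, all iterates remain in the ball. As the spectrum of $G'(x_n)$ lies in $[1/4,7/4]$, we obtain $\kappa_n^2\ge1/(7M^2)$. Theorem 2.7 now gives the convergence.

For the last assertion take the orbit of Theorem 2.8. Each of its steps has $F(x_n)^Ts_n<0$, so there is a symmetric positive definite $B_n$ with $B_ns_n=-F(x_n)$. One conjugate gradient iteration with this preconditioner, or any positive multiple of it, returns the Galerkin step $s_n$. We scale $B_n$ so that $A_n\preceq B_n$. Since the orbit is periodic, (3.3) then holds for some $M$. $\square$

## References

[1] I.K. Argyros and S. George, Expanding the applicability of inexact Newton methods using restricted convergence domains, *Appl. Math. (Warsaw)*, **44**:1 (2017), 123-133.

[2] I.K. Argyros and S.K. Khattri, Weaker Kantorovich type criteria for inexact Newton methods, *J. Comput. Appl. Math.*, **261** (2014), 103-117.

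[3] K. Ball, E.A. Carlen and E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115** (1994), 463-482.

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, **19**:2 (1982), 400-408.

[5] R.S. Dembo and T. Steihaug, Truncated-Newton algorithms for large-scale unconstrained optimization, *Math. Programming*, **26** (1983), 190-212.

[6] P. Deuflhard, Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms, Berlin: Springer, 2004.

[7] S.C. Eisenstat and H.F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.*, **4**:2 (1994), 393-422.

[8] O.P. Ferreira and B.F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, *J. Complexity*, **28** (2012), 346-363; arXiv:1110.3430.

[9] X.-P. Guo, On semilocal convergence of inexact Newton methods, *J. Comput. Math.*, **25**:2 (2007), 231-242.

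[10] I.E. Kaporin and O. Axelsson, On a class of nonlinear equation solvers based on the residual norm reduction over a sequence of affine subspaces, *SIAM J. Sci. Comput.*, **16**:1 (1995), 228-249.

[11] Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.*, **108** (2006), 177-205.

[12] Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., Philadelphia: SIAM, 2003.

[13] W.-P. Shen and C. Li, Kantorovich-type convergence criterion for inexact Newton methods, *Appl. Numer. Math.*, **59** (2009), 1599-1611.
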